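# CF-GKAT: Deciding the Correctness of Linear Control-Flow Transformations

Claude

*Autonomous unpublished manuscript*

**Abstract.** CF-GKAT has a decision procedure and a complete calculus for the equivalence of two given programs with `goto`, `break` and indicator variables. Neither decides whether a compiler pass, defined by recursion over the syntax, is correct on all of its inputs. We show that this is decidable for passes that are *linear* (no recursive result is duplicated), manage a fixed finite set of label names and indicator variables, and treat all other primitive statements and conditions as opaque. The input programs may have any size, and any number of further labels and variables. When the valuations of the managed variables count towards the input size, the problem is 2-EXPTIME-complete. The smallest counterexample has at most triply exponential size, and can be that large. Every such pass has a computable weakest side condition, recognized by a finite tree automaton. Correctness becomes undecidable if recursive results may be duplicated, or if each rule application may allocate a new indicator variable.

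## 1 Introduction

There are two established ways to gain trust in a control-flow transformation. *Validation* compares the input and output of one run [18], while *verification* proves that all runs are correct [16]. For uninterpreted programs, validation is automatic. Guarded Kleene Algebra with Tests (GKAT) decides the equivalence of while programs [23], and CF-GKAT extends this to non-local control flow and indicator variables [26, 25]. Recently, Van Koevering, Silva, Zhang and Kappé [24] gave a complete calculus for CF-GKAT. They used it to verify ghost variable elimination and one step of the goto elimination algorithm of Erosa and Hendren [10].

Each of these verifications needed its own invariants or bisimulations. The reason is that a pass is a recursive function on programs, so its correctness amounts to infinitely many equivalences. Figure 1 shows an example in the style of Erosa and Hendren. It removes a label $\ell$ by means of a flag $x$, which is $1$ while a jump to $\ell$ is pending.

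| Source $e$ | Target $\overline e$ |
|---|---|
| $\mathtt{goto}\ \ell$ | $x\leftarrow 1$ |
| $\mathtt{label}\ \ell$ | $x\leftarrow 0$ |
| any other primitive statement $a$ | $a+_{x=0}1$ |
| $e;f$ and $e\lhd f$ | $\overline e;\overline f$ and $\overline e\lhd\overline f$ |
| $e+_b f$ and $e^{(b)}$ | $\overline e+_{b_e}\overline f$ and $\overline e^{\,(b_e)}$ |

**Fig. 1.** Eliminating a label. The guard $b_e$ is $b\lor x=1$ if $e$ contains $\mathtt{label}\ \ell$, and $b\land x=0$ otherwise. A whole program $e;\mathtt{return}$ becomes $x\leftarrow0;(\overline e;(\mathtt{break}+_{x=0}1))^{(1)};\mathtt{return}$.

Checking such a definition automatically meets two obstacles. Source and target may take unrelated silent routes through the program, evaluating the same test many times. Moreover, the labels that the pass leaves alone may connect the program in an arbitrary graph.

Van Koevering et al. raise the possibility of a symbolic procedure for fixed patterns with holes. We ask about recursive passes:

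- **(Q1)** Is correctness on all inputs decidable?
- **(Q2)** How much validation amounts to verification?
- **(Q3)** Can the side conditions of a pass be computed?
- **(Q4)** Which features make such a procedure impossible?

We formalize passes as grammars that generate pairs of programs (Section 3). A grammar manages finitely many label names and variables, and treats the remaining code as opaque. Its size $n$ includes the number of valuations of the managed variables. We prove the following.

1. Correctness of linear grammars is decidable in doubly exponential time (Theorem 4.3), and is 2-EXPTIME-complete (Theorem 5.2). This answers Q1.
2. For linear grammars, it suffices to validate one instance of each derivation of size up to $2^{2^{2^{\mathrm{poly}(n)}}}$. Three exponentials are necessary (Theorems 4.3 and 5.2). This answers Q2.
3. The correct derivations of a linear grammar form an effectively regular tree language (Corollary 4.4). This answers Q3.
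4. Correctness is undecidable without linearity. It is also undecidable for linear grammars that allocate a new variable in each rule application (Theorem 5.3). This answers Q4.

Section 6 expresses several standard passes as linear grammars, and Sections 7 and 8 discuss related and future work. The procedure has not been implemented, and the proofs are not mechanized.

## 2 Overview

**Syntax.** We use the language of [24]. With $t$ a primitive test, $p$ an action, $\ell$ a label, $x$ an indicator variable and $i$ a value from a finite set $I$, it is

$$b,c::=0\mid 1\mid t\mid x=i\mid \lnot b\mid b\land c\mid b\lor c$$

$$e,f::=b\mid p\mid x\leftarrow i\mid\mathtt{return}\mid\mathtt{break}\mid\mathtt{continue}\mid\mathtt{goto}\ \ell\mid\mathtt{label}\ \ell\mid e+_bf\mid e;f\mid e\lhd f\mid e^{(b)}.$$

The statement $b$ is an assertion, $e+_bf$ is a conditional, and $e^{(b)}$ is a while loop. In $e\lhd f$, the operand $e$ acts as a loop body: a `break` in $e$ skips $f$, and a `continue` proceeds to $f$. A *program* defines each label at most once. It is *well nested* if each `break` and `continue` lies in a loop body or in the left operand of $\lhd$.

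**Transformations.** A clause of a pass becomes a grammar rule. For example, the clause of Figure 1 for loops that contain $\ell$ becomes

$$A\big(X^{(t)},\ X'^{\,(t\lor x=1)}\big)\Leftarrow A(X,X').$$

Each use of the rule has its own copy of $t$, which stands for an arbitrary condition. Likewise, each action stands for an arbitrary piece of code, possibly with labels and variables of its own.

**Decidability.** Since each action belongs to one rule application, source and target are at the same node of the derivation tree whenever they perform the same action. A search for a counterexample therefore needs to remember only one position in the tree. A tree automaton can check one step of this search, and a second automaton can check that a sequence of steps leads to an error.

**Lower Bounds.** Between two actions, the truth values of the tests form a labelling of the derivation tree, which a program can read repeatedly. This suffices to check alternating computations in exponential space. With copying, a program can also remember the labelling across an action, which leads to undecidability.

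## 3 Semantics

We define transformations, give their programs a graph semantics, and reduce the correctness of one derivation to reachability.

### 3.1 Transformations

Fix finite sets $L$ of *tracked labels* and $Y$ of *tracked variables*. *Terms* are expressions over $L$ and $Y$ that may also contain metavariables and binders $\nu\ell.e$ with $\ell\in L$.

Every term and metavariable has a *sort*. This is either $\mathsf{bool}$ or a set $D\subseteq L$, the labels that it defines. Among primitive statements, $\mathtt{label}\ \ell$ has sort $\{\ell\}$ and the others have sort $\emptyset$. Binary program operators require disjoint sorts and take their union. A loop has the sort of its body. The term $\nu\ell.e$ requires $\ell$ in the sort of $e$, and removes it.

Substitution for metavariables may place labels under a binder. Once a term has no metavariables, we read each $\nu\ell.e$, innermost first, as $e$ with $\ell$ renamed to a new label. A transformation can thus generate unboundedly many labels.

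**Definition 3.1 (Transformation).** A *transformation* $G$ consists of $L$, $Y$, $I$, finitely many nonterminals, and finitely many rules. Each nonterminal has a tuple of sorts, and the start symbol $S$ has two program sorts. A rule has the form

$$A(e_1,\dots,e_m)\Leftarrow B_1(\vec X_1),\dots,B_k(\vec X_k)\qquad(k\ge0).$$

The $\vec X_j$ are tuples of pairwise distinct metavariables, the *components* $e_i$ are terms over them, and all sorts match. A rule may declare some of its actions *open*.

We call $G$ *linear* if, in each rule, every metavariable occurs at most once in $(e_1,\dots,e_m)$. The *size* $n$ of $G$ is the length of its description plus $|I^Y|$.

A *derivation* $d$ is a finite tree of rules with matching nonterminals and with $S$ at the root. Each node receives *private* copies of the actions and primitive tests of its rule. Substituting from the leaves upwards yields two programs, the source $P_s(d)$ and the target $P_t(d)$. A *landing site* is an open private action that occurs exactly once in $P_s(d)$ and exactly once in $P_t(d)$.

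**Definition 3.2 (Instance).** An *instantiation* $\theta$ of $d$ maps private tests to Boolean expressions, and private actions to well-nested programs, called *fragments*. We require that:

1. no image mentions a tracked variable, a tracked label, or a label generated by $\nu$;
2. only fragments of landing sites define labels, and no label is defined twice;
3. every `goto` in a fragment refers to a label defined in some fragment.

We write $P\simeq P'$ for the equivalence of [24], which is bisimilarity from every initial valuation and is recalled below.

**Definition 3.3 (Correctness).** A derivation $d$ is *correct* if $\theta P_s(d)\simeq\theta P_t(d)$ for every instantiation $\theta$. A transformation is *correct* if all of its derivations are.

### 3.2 Flow Graphs

Each occurrence of a subterm in a program has *pins*.

- A Boolean occurrence has the entry $\mathsf{in}$ and the exits $\mathsf{true}$ and $\mathsf{false}$.
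- A program occurrence has the entries $\mathsf{in}$ and $\mathsf{lab}\,\ell$, for each $\ell$ that it defines. Its exits are $\mathsf{acc}$, $\mathsf{brk}$, $\mathsf{cont}$ and $\mathsf{jmp}\,\ell$, for each label $\ell$.

A *point* is a pin together with a valuation $\pi$ of the indicator variables. Figure 2 connects the points by wires, which preserve $\pi$ unless stated otherwise.

| Term | Wires |
|---|---|
| $0,\ 1,\ t,\ x=i$ | $\mathsf{in}\to\mathsf{true}$ or $\mathsf{in}\to\mathsf{false}$, according to the truth value |
| $\lnot b$ | $\mathsf{in}\to b.\mathsf{in}$; $b.\mathsf{true}\to\mathsf{false}$; $b.\mathsf{false}\to\mathsf{true}$ |
| $b\land c$ | $\mathsf{in}\to b.\mathsf{in}$; $b.\mathsf{true}\to c.\mathsf{in}$ |
| $b\lor c$ | $\mathsf{in}\to b.\mathsf{in}$; $b.\mathsf{false}\to c.\mathsf{in}$ |
| assertion of $b$ | $\mathsf{in}\to b.\mathsf{in}$; $b.\mathsf{true}\to\mathsf{acc}$; $b.\mathsf{false}$ halts with $\bot$ |
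| $p$ | $\mathsf{in}\to\mathsf{acc}$, performing $p$ |
| $x\leftarrow i$ | $\mathsf{in}\to\mathsf{acc}$, setting $x$ to $i$ |
| `return` | $\mathsf{in}$ halts with $\mathsf{ret}$ |
| `break`, `continue`, $\mathtt{goto}\ \ell$ | $\mathsf{in}\to\mathsf{brk}$, $\mathsf{in}\to\mathsf{cont}$, $\mathsf{in}\to\mathsf{jmp}\,\ell$, respectively |
| $\mathtt{label}\ \ell$ | $\mathsf{in},\mathsf{lab}\,\ell\to\mathsf{acc}$ |
| $e+_bf$ | $\mathsf{in}\to b.\mathsf{in}$; $b.\mathsf{true}\to e.\mathsf{in}$; $b.\mathsf{false}\to f.\mathsf{in}$ |
| $e;f$ | $\mathsf{in}\to e.\mathsf{in}$; $e.\mathsf{acc}\to f.\mathsf{in}$ |
| $e\lhd f$ | $\mathsf{in}\to e.\mathsf{in}$; $e.\mathsf{acc},e.\mathsf{cont}\to f.\mathsf{in}$; $e.\mathsf{brk}\to\mathsf{acc}$ |
| $e^{(b)}$ | $\mathsf{in}\to b.\mathsf{in}$; $b.\mathsf{true}\to e.\mathsf{in}$; $e.\mathsf{acc},e.\mathsf{cont}\to\mathsf{in}$; $b.\mathsf{false},e.\mathsf{brk}\to\mathsf{acc}$ |
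| $\nu\ell.e$ | $\mathsf{in}\to e.\mathsf{in}$; $e.\mathsf{jmp}\,\ell\to e.\mathsf{lab}\,\ell$ |

**Fig. 2.** The flow graph. Undecorated pins belong to the term itself.

Three conventions complete the graph.

- Any other exit of an operand leads to the term's exit of the same name.
- The pin $\mathsf{lab}\,\ell$ of a compound term leads to $\mathsf{lab}\,\ell$ of the operand that defines $\ell$.
- For the whole program, $\mathsf{jmp}\,\ell$ leads to $\mathsf{lab}\,\ell$ if $\ell$ is defined. Every other exit $c$ halts with $(c,\pi)$.

The values $\bot$, $\mathsf{ret}$ and $(c,\pi)$ are the *continuations*. An *atom* $\alpha$ assigns truth values to the primitive tests. Given a point $\xi$, follow the wires under $\alpha$. The *output* $\delta(\xi)_\alpha$ is $(p,\xi')$ if the run takes an action wire, the first of which performs $p$ and ends at $\xi'$. It is a continuation if the run halts with it first, and $\bot$ if the run is silent forever.

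Two outputs *clash* unless they are the same continuation or both perform the same action. A *bisimulation* is a relation whose pairs have no clashing outputs, and whose successors under each atom are again related. Since $\delta$ is deterministic, two points are bisimilar exactly when they produce the same actions and the same final continuation, if any, on every sequence of atoms. Here a new atom is read after each action.

**Lemma 3.4.** $P\simeq P'$ holds in the sense of [24] if and only if $(P.\mathsf{in},\pi)$ and $(P'.\mathsf{in},\pi)$ are bisimilar for every $\pi$.

This is a variant of the Thompson construction in [26]. The proof is in Appendix A.

### 3.3 Canonical Instances

Fix a derivation $d$, and take the flow graphs of the uninstantiated programs $P_s=P_s(d)$ and $P_t=P_t(d)$.

**Definition 3.5 (Synchronization Graph).** The vertices are $\mathsf{init}$, $\mathsf{fail}$, and all pairs of points. The edges are:

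- **(E1)** $\mathsf{init}\to((P_s.\mathsf{in},\pi),(P_t.\mathsf{in},\pi))$ for all $\pi\in I^Y$.
- **(E2)** $(\xi,\eta)\to(\xi',\eta')$ if $\delta(\xi)_\alpha=(p,\xi')$ and $\delta(\eta)_\alpha=(p,\eta')$ for some $\alpha$ and $p$.
- **(E3)** $((a.\mathsf{acc},\pi),(a'.\mathsf{acc},\pi'))\to((o.\mathsf{acc},\pi),(o'.\mathsf{acc},\pi'))$ if $a,a'$ are occurrences of actions, and $o,o'$ are the occurrences of one landing site in $P_s$ and $P_t$.
- **(E4)** $(\xi,\eta)\to\mathsf{fail}$ if $\delta(\xi)_\alpha$ and $\delta(\eta)_\alpha$ clash for some $\alpha$.

The edges (E3) model jumps between fragments. A single instantiation realizes all of them. Let $p_1,\dots,p_m$ be the landing sites, take new tests $s_j$ and new labels $k_j$, and put

$$J=\mathtt{goto}\ k_1+_{s_1}\big(\cdots(\mathtt{goto}\ k_m+_{s_m}1)\big).$$

The *canonical instantiation* $\theta^*$ fixes all tests, maps $p_j$ to $p_j;J;\mathtt{label}\ k_j$, and maps every other action $p$ to $p;J$.

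**Theorem 3.6 (Canonical Instance).** For a derivation $d$ of any transformation, the following are equivalent:

1. $d$ is correct;
2. $\theta^*P_s\simeq\theta^*P_t$;
3. $\mathsf{fail}$ is not reachable from $\mathsf{init}$.

*Proof.* The implication from 1 to 2 is immediate.

For the implication from 2 to 3, suppose that there is a path to $\mathsf{fail}$. Consecutive (E3) edges can be merged, and no (E3) edge follows the (E1) edge. We may therefore assume that each (E3) edge directly follows an (E2) edge.

Let $\alpha_0,\dots,\alpha_{r-1}$ witness the (E2) edges in order, and let $\alpha_r$ witness the final (E4) edge. Extend these atoms to the new tests: $s_j$ holds in $\alpha_{i+1}$ exactly when the edge witnessed by $\alpha_i$ is followed by an (E3) edge to $p_j$. On these atoms, the two canonical instances follow the path. Each $\theta^*(p)$ begins with the action $p$, so their outputs under $\alpha_r$ clash.

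For the implication from 3 to 1, fix an instantiation $\theta$, an initial valuation, and a sequence of atoms. Call the runs of $\theta P_s$ and $\theta P_t$ *aligned* when:

- they have performed the same actions;
- they have the same valuation $\rho$ of the untracked variables;
- their pins and tracked valuations form a reachable pair $(\xi,\eta)$.

By (E1), the runs are aligned at the start.

Suppose that they are aligned, and let $\beta$ be the current atom. Let $\alpha$ make $t$ true exactly when $\theta(t)$ holds under $\beta$ and $\rho$. Outside fragments, neither $\beta$ nor $\rho$ changes. Until they enter a fragment, the runs thus follow $\delta(\xi)_\alpha$ and $\delta(\eta)_\alpha$. These outputs do not clash. Hence either both runs end with the same continuation, or both enter a copy of the same fragment $\theta(p)$.

In the second case, the runs proceed identically until they reach the $\mathsf{acc}$ exit of a fragment. Indeed, fragments neither read nor write tracked variables, and they cannot be left by `break` or `continue`. Each of their jumps leads to the same place in the same landing site in both programs.

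If no such exit is reached, the runs agree from here on. Otherwise they are aligned again, by an (E2) edge that is followed by an (E3) edge if a jump was taken. Finally, runs that are aligned infinitely often perform the same actions. If these are finitely many, both runs then diverge silently. ∎

If no action is open, then $\theta^*(p)=p;1$. In that case $d$ is correct exactly when $P_s(d)\simeq P_t(d)$.

## 4 Decidability

Let $G$ be linear and of size $n$. We construct a tree automaton for the incorrect derivations in two steps, treating first single edges of the synchronization graph and then paths.

Our tree automata are nondeterministic and bottom-up. We use three standard facts [7]. Emptiness is decidable in polynomial time, a nonempty automaton accepts a tree whose height is at most its number of states, and automata can be determinized and complemented.

### 4.1 Recognizing Edges

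Linearity lets us distribute the flow graphs over the derivation tree. Give each node the points and wires of the components of its rule, including pins for the occurrences of metavariables. Call these its *local points*. There are $O(n^3)$ of them.

Wire each entry of a metavariable occurrence to the same entry of the corresponding component of the child. Wire each exit of that component back to the same exit of the occurrence. By linearity there is at most one such occurrence, so each exit has a unique successor. If there is no occurrence, let the exits halt with $\bot$.

The result differs from the two flow graphs only by silent wires and unreachable points. It has two properties:

- Control enters and leaves the subtree at a node $w$ only through the entries and exits of the components of $w$.
- In every reachable pair of the synchronization graph, both points belong to the same node. After (E1), this is the root. After (E2) or (E3), it is the node that owns the action.

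Let $C$ consist of $\mathsf{init}$, $\mathsf{fail}$, and all pairs of local points of a rule. Every reachable vertex is then described by a pair $(u,c)$ of a node $u$ and an element $c\in C$.

For $z=(u,c)$ and $z'=(v,c')$, let $d[z,z']$ be the tree $d$ with $u$ marked "from $c$" and $v$ marked "to $c'$". An automaton $M$ on marked trees defines a graph on each $d$, with an edge $z\to z'$ when $M$ accepts $d[z,z']$. We say that $d$ *fails under* $M$ if this graph has a path from $(\mathrm{root},\mathsf{init})$ to $(\mathrm{root},\mathsf{fail})$.

**Lemma 4.1.** In time $2^{\mathrm{poly}(n)}$ one can construct an automaton $M$ such that a derivation fails under $M$ if and only if it is incorrect.

*Proof.* By Theorem 3.6, it suffices to recognize the edges (E1)–(E4). We allow an (E4) edge to end at any $(v,\mathsf{fail})$, and add all edges $(v,\mathsf{fail})\to(\mathrm{root},\mathsf{fail})$. The automaton is a union over the kinds of edges. The added edges and (E1) are recognized by inspecting the marks.

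*Edges (E3).* The automaton guesses the two valuations and keeps them in its state throughout the tree. For each component of each node, it also guesses whether that component ends up in the source, in the target, or in neither. By linearity exactly one of these holds. The guesses are fixed at the root, and those at a node determine those at its children, so they can be verified locally.

The guesses at $v$ determine which of its actions are landing sites, and which occurrence lies in which program. All remaining conditions concern only the rule and the mark at $u$ or at $v$.

*Edges (E2) and (E4).* Let $z=(u,(\xi,\eta))$. At each node, the automaton guesses the values of the private tests. Together, these guesses form an arbitrary atom $\alpha$.

The state at a node $w$ is a *summary*, in the manner of Shepherdson [22]. It is a function defined on the entry points of the components of $w$. If $u$ lies in the subtree at $w$, it has two further arguments, for $\xi$ and $\eta$. It records the first event on the run from that point under $\alpha$, which is one of the following:

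- reaching an exit point of a component of $w$, recorded as that point;
- halting or diverging silently, recorded as a continuation;
- taking an action wire of the marked node $v$, recorded as the action and the local endpoint;
- taking an action wire of any other node, recorded as $\mathsf{other}$.

There are $2^{\mathrm{poly}(n)}$ summaries. The summary at $w$ is determined by the rule, marks and guess at $w$, and the summaries of its children. To compute it, follow the local wires, use the children's summaries to cross their subtrees, and return $\bot$ when a local point repeats. At the root, we apply the wires for whole programs in the same way. This gives final records $r_\xi$ and $r_\eta$.

If $z'=(v,(\xi',\eta'))$, the automaton accepts when $r_\xi=(p,\xi')$ and $r_\eta=(p,\eta')$ for some $p$. This is exactly (E2).

If $z'=(v,\mathsf{fail})$, it accepts unless the records are equal continuations, carry the same action of $v$, or are both $\mathsf{other}$. Since actions are private, acceptance implies a clash. Conversely, suppose that the outputs clash. If one of them performs an action, choose $v$ to be its owner, and otherwise choose any $v$. Then the records are not both $\mathsf{other}$, and the automaton accepts.

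Each rule has at most $n$ premises and $n$ tests, so all transitions can be listed in time $2^{\mathrm{poly}(n)}$. ∎

### 4.2 Recognizing Paths

Different edges of a path may use different atoms, so a single run of $M$ cannot check the whole path. We therefore break each edge into local moves along the tree, following an idea of Bloem and Engelfriet [3].

**Lemma 4.2.** Let $M$ have $m$ states, over an alphabet of rank at most $r$. The trees that fail under $M$ are recognized by an automaton with $2^{O(m^2)}$ states. It can be constructed in time polynomial in $|M|$, $|C|$ and $2^{m^2(r+1)}$.

*Proof.* Fix a tree. For a node $w$, let $R(w)$ be the set of states that $M$ can reach on the unmarked subtree at $w$. Let $U(w)$ be the set of states at $w$ from which $M$ can accept the unmarked remainder of the tree.

The sets $R$ are determined bottom-up. At the root, $U$ is the set of final states. For a child $w_i$ of $w$, the set $U(w_i)$ is determined by $U(w)$, the label of $w$, and the sets $R$ of the other children.

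Define a graph $H$ with *main* vertices $(w,c)$ and *auxiliary* vertices $(w,q,{\uparrow})$ and $(w,q,{\downarrow})$. An auxiliary vertex represents crossing the tree edge above $w$, in a run that has state $q$ at $w$.

Consider a node $w$ with children $w_1,\dots,w_k$. Take a transition from $(q_1,\dots,q_k)$ to $q$ that reads the label of $w$, possibly with marks. It *generates at $w$* the edges $a\to b$ that satisfy the following conditions.

1. If the transition reads "from $c$", then $a=(w,c)$. Otherwise, $a$ is some $(w_i,q_i,{\uparrow})$, which *uses* child $i$, or $(w,q,{\downarrow})$, which uses the parent.
2. If it reads "to $c'$", then $b=(w,c')$. Otherwise, $b$ is some $(w_j,q_j,{\downarrow})$, which uses child $j$, or $(w,q,{\uparrow})$, which uses the parent.
3. The vertices $a$ and $b$ do not use the same neighbour.
4. We have $q_i\in R(w_i)$ for each unused child, and $q\in U(w)$ if the parent is unused.

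We claim that $M$ accepts $d[z,z']$ exactly when $H$ has a nonempty path from $z$ to $z'$ whose inner vertices are auxiliary. Write $z=(u,c)$ and $z'=(v,c')$.

By condition 3, such a path never turns back, so it follows the simple tree path from $u$ to $v$. Its transitions agree on their shared states and read exactly the two marks. Condition 4 completes them to an accepting run. Conversely, the transitions of an accepting run along that tree path generate a path of this kind. Hence $d$ fails under $M$ exactly when $H$ connects $(\mathrm{root},\mathsf{init})$ to $(\mathrm{root},\mathsf{fail})$.

Let $H_w$ consist of the edges generated in the subtree at $w$. Let $Z(w)$ be the set of pairs $(q,q')$ such that $H_w$ has a path from $(w,q,{\downarrow})$ to $(w,q',{\uparrow})$. Let the bit $f(w)$ say whether $H_w$ has a path from $(w,\mathsf{init})$ to $(w,\mathsf{fail})$.

Such paths enter $H_{w_i}$ only at vertices $(w_i,\cdot,{\downarrow})$, and leave it only at vertices $(w_i,\cdot,{\uparrow})$. Thus $Z(w)$ and $f(w)$ are determined by the label of $w$, the set $U(w)$, and all $R(w_i)$ and $Z(w_i)$.

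The new automaton has states $(R,U,Z,f)$, and its transitions check the local dependencies above. It accepts when $U$ is the set of final states of $M$ and $f=1$. In an accepting run, the sets $R$ are correct by induction from the leaves. The sets $U$ are then correct by induction from the root, and $Z$ and $f$ by another induction from the leaves. Conversely, the true values give an accepting run on every tree that fails under $M$. ∎

We can now state the main result.

**Theorem 4.3 (Decidability).** Correctness of a linear transformation of size $n$ is decidable in time $2^{2^{\mathrm{poly}(n)}}$. If the transformation is incorrect, then it has a derivation with at most $2^{2^{2^{\mathrm{poly}(n)}}}$ nodes whose two canonical instances are inequivalent.

*Proof.* Apply Lemma 4.2 to the automaton of Lemma 4.1, and intersect the result with the automaton for derivations. This gives an automaton for the incorrect derivations, built in time $2^{2^{\mathrm{poly}(n)}}$. Test it for emptiness.

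If it is nonempty, it accepts a tree of doubly exponential height and rank at most $n$. This tree has triply exponential size, and Theorem 3.6 applies to it. ∎

The automaton also says exactly when an incorrect pass may safely be used.

**Corollary 4.4 (Weakest Side Condition).** The correct derivations of a linear transformation $G$ form an effectively regular tree language. One can compute a correct linear transformation whose derivations are, up to annotation, exactly the correct derivations of $G$. For fixed $G$, correctness of a given derivation is decidable in linear time.

*Proof.* Determinize and complement the automaton above. Running it takes linear time. To obtain the new transformation, annotate the nonterminals and rules of $G$ with its states. Then give a new start symbol a copy of each $S$-rule whose conclusion carries an accepting state. ∎

## 5 Lower Bounds

We first show that both bounds in Theorem 4.3 have the right number of exponentials. We then consider two relaxations of its hypotheses.

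### 5.1 Hardness

Let $\Gamma$ be a regular tree grammar with rules $A\to\gamma(B_1,\dots,B_k)$, where $k\le2$. Assume that the label $\gamma$ tells whether its node is the root, a first child or a second child. Give each node $w$ an action $p_w$ and two tests $s_w$ and $t_w$.

A *walker* is a deterministic finite-state machine that starts at the root. It reads the label and the two tests of its current node $w$. It then accepts, rejects, moves to a neighbour, or performs $p_w$, possibly changing state. The values of all tests may change arbitrarily after an action, and they stay fixed otherwise. The walker *can accept* a tree if it accepts on some sequence of atoms.

**Lemma 5.1.** From $\Gamma$ and a walker, one can construct in polynomial time a linear transformation with no labels and one tracked variable. Apart from a start rule, its derivations are those of $\Gamma$. A derivation is incorrect exactly when the walker can accept its tree.

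*Proof.* Let $Q$ be the set of states, with initial state $q_0$. The variable $x$ ranges over $Q\times\{0,1,2,{\uparrow}\}$. Its second coordinate is a pending move, with $0$ for none. Let $m_i$ test that this coordinate is $i$, and let $\mathit{reset}$ be a nested conditional that sets it to $0$.

Let $\mathit{step}_\gamma$ be a nested conditional on $x$, $s$ and $t$ that executes the walker's instruction at label $\gamma$. A move becomes $x\leftarrow(q',i)$, and an action becomes $p;x\leftarrow(q',0)$. Rejection becomes $0$, and acceptance becomes a placeholder. Put

$$W_\gamma(X_1,X_2)=\Big((\mathit{reset};X_1;\mathit{reset})+_{m_1}\big((\mathit{reset};X_2;\mathit{reset})+_{m_2}\mathit{step}_\gamma\big)\Big)^{(\lnot m_\uparrow)},$$

omitting the branches for absent children. Let $W^0_\gamma$ have $0$ for the placeholder, and let $W^1_\gamma$ have `return`. Each rule of $\Gamma$ becomes

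$$A\big(W^0_\gamma(X_1,X_2),\,W^1_\gamma(X_1',X_2')\big)\Leftarrow B_1(X_1,X_1'),\,B_2(X_2,X_2').$$

The start rule prefixes both components with $x\leftarrow(q_0,0)$. No action is open.

Both programs simulate the walker. They behave identically until it accepts, when one outputs $\bot$ and the other $\mathsf{ret}$. The claim follows from Theorem 3.6. ∎

**Theorem 5.2 (Hardness).** Correctness of linear transformations, with size as in Definition 3.1, is 2-EXPTIME-complete. It is already hard with no labels and one tracked variable. Moreover, for each $k$ there is an incorrect linear transformation of size $k^{O(1)}$ whose incorrect derivations all have at least $2^{2^{2^k}}$ nodes.

*Proof.* Alternating exponential space equals 2-EXPTIME [6]. Take an alternating machine and an input on which it uses at most $2^m$ cells, with $m$ polynomial in the input length.

Write configurations as words of length $2^m$, with the state attached to the scanned cell. We may assume that each non-halting configuration has two successors. A cell of successor $j\in\{1,2\}$ is a function $\mathit{next}_j$ of the *window* of three cells around the same position, with a border symbol beyond the ends.

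*The trees.* Encode a configuration as a unary path consisting of a header, a sequence of blocks, and an end node. A block is a *window node* followed by $m$ address bits. A window node is labelled with a window and an index $j$. This index is $0$ in the initial configuration, and otherwise says which successor the configuration is.

The end node has no child for an accepting state, and one successor below it for an existential state. For a universal state, it has both successors below it. Rejecting states are not allowed.

A grammar of polynomial size enforces this shape and the following conditions:

- adjacent windows overlap correctly, with borders at the two ends;
- exactly one cell of each configuration carries a state;
- the top configuration is the initial one, padded with blanks;
- each first block has address $0^m$, and a block is last exactly when its address is $1^m$.

Such a tree encodes an accepting computation exactly when each window node $u$ satisfies two further conditions.

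- **(a)** Unless the block of $u$ is last, the next block has the next address.
- **(b)** If the index $j$ of $u$ is nonzero, the parent configuration has a window node $v$ with the same address, and $\mathit{next}_j$ of the window of $v$ is the middle cell of $u$.

*The walker.* It traverses the tree depth-first, which needs only its position and constantly many states. On its first visit to a window node $u$, it checks (a) by comparing bits at distance $m+1$. It keeps its offset from $u$ in its state, and returns to $u$ afterwards.

To check (b), it performs $p_u$, and then performs no action until the check is over. It verifies that $s_u$ holds. By a traversal from the root, it verifies that exactly one $s$-test and exactly one $t$-test hold in the whole tree. Let $v$ be the node where $t$ holds. From now on, the walker can find either $u$ or $v$ by a traversal from the root.

Walking up from $u$, it verifies that it meets $v$ after exactly one header, and that $v$ is a window node. It compares the addresses in $m$ round trips, remembering an index and a bit. One more trip compares the windows. It then returns to $u$ and resumes the main traversal.

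The walker rejects if any check fails, and accepts when the main traversal ends. It has polynomially many states. If it accepts, then (a) and (b) hold everywhere. Conversely, if they hold, it accepts on the atoms that mark each $u$ and its matching $v$.

By Lemma 5.1, the machine accepts exactly when the resulting transformation is incorrect. Since 2-EXPTIME is closed under complement, this proves hardness. Theorem 4.3 gives membership.

For the last claim, use a machine that, on an input of length $k$, counts through all binary strings of length $2^k$ and then accepts. Make all its non-halting states universal, with two identical successors. Its accepting computation tree has at least $2^{2^{2^k}}$ leaves. ∎

### 5.2 Undecidability

Rules may create private actions, tests and labels. It is natural to allow *private variables* as well, so that each node of a derivation receives a new tracked variable. This extension destroys decidability, and so does dropping linearity.

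**Theorem 5.3 (Undecidability).** Correctness is undecidable for each of the following classes, even when every source program is $p^{(1)}$:

1. transformations that need not be linear, with no labels and no indicator variables;
2. linear transformations with private variables and no labels.

*Proof.* Take a finite set of Wang tiles and a blank colour. It is undecidable whether some nonempty rectangle can be tiled so that adjacent edges match and the boundary is blank. This is the emptiness problem for recognizable picture languages [12], in its formulation with Wang tiles [19].

Our derivations are chains, with one link for each column of the rectangle. The tests of a link select a tile, through satisfiable Boolean expressions that are mutually exclusive and exhaustive. An atom thus describes a row of tiles, and every row is described by some atom. Write $[\mathrm{north}=c]$ for the expression saying that the link's tile has north colour $c$, and similarly for the other sides.

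The nonterminals have program components $X,P,P'$ and Boolean components $\mathit{ok}$, $\mathit{top}$, $\mathit{bot}$ and $\mathit{last}_c$, one for each colour $c$. They are defined as follows.

| Component | Base rule | Link rule |
|---|---|---|
| $P$, $P'$ | $p$ | unchanged |
| $\mathit{ok}$ | $1$ | $\mathit{ok}\land\bigvee_c(\mathit{last}_c\land[\mathrm{west}=c])$ |
| $\mathit{top}$ | $1$ | $\mathit{top}\land[\mathrm{north}=\mathrm{blank}]$ |
| $\mathit{bot}$ | $1$ | $\mathit{bot}\land[\mathrm{south}=\mathrm{blank}]$ |
| $\mathit{last}_c$ | $1$ if $c$ is blank, else $0$ | $[\mathrm{east}=c]$ |
| $X$ | $p$ | a nested conditional that runs $X;(1+_{[\mathrm{north}=c]}\mathtt{break})$ when $[\mathrm{south}=c]$ holds |

We use two nonterminals to ensure that there is at least one link. No action is open. The start rule produces the source $P^{(1)}$ and the target

$$\Big((\mathtt{return}+_{\mathit{bot}}X)^{(\mathit{ok}\land\mathit{last}_{\mathrm{blank}})}+_{\mathit{top}}1\Big);\ P'^{\,(1)}.$$

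The program $X$ records the south colours of the current row through its choice of branches, and then performs $p$. It finishes normally if these are the north colours of the new row, and it breaks otherwise. The loop guard says that the current row matches horizontally and has blank ends.

On every atom, the target therefore either performs $p$ or returns. If it returns, the rows read so far form a tiling with blank boundary. Conversely, on the rows of such a tiling it returns at the first row whose south side is blank. A derivation with $k$ links is thus incorrect exactly when some rectangle of width $k$ can be tiled. This proves the first claim.

Only $X$ is duplicated in this grammar. For the second claim, give each link a private variable $y$ that ranges over colours. Let $\mathit{save}$ be a nested conditional that assigns the south colour to $y$. Replace the clause for $X$ by

$$\mathit{save};\,X;\,\big(1+_{\bigvee_c(y=c\,\land\,[\mathrm{north}=c])}\mathtt{break}\big).$$

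The grammar is now linear, and its programs behave as before. Theorem 3.6 applies to each derivation, with its private variables tracked. ∎

In particular, neither class has a computable bound on the size of a smallest counterexample.

## 6 Case Studies

We show how standard passes fit Definition 3.1. A superscript $w\in\{\mathrm{in},\mathrm{out}\}$ records whether `break` and `continue` are allowed, so that the grammar enforces well-nestedness.

### 6.1 Goto Elimination

For Figure 1, let $L=\{\ell\}$ and $Y=\{x\}$, with $0,1\in I$. The subscript of $A_i^w$ counts the definitions of $\ell$ in the source. Write $t_0=(t\land x=0)$ and $t_1=(t\lor x=1)$. With $p$ open, $c\in\{\mathtt{break},\mathtt{continue}\}$ and $i+j\le1$, the rules are

$$A_0^w(p,\ p+_{x=0}1)\qquad A_0^{\mathrm{in}}(c,\ c+_{x=0}1)\qquad A_0^w(\mathtt{goto}\ \ell,\ x\leftarrow1)\qquad A_1^w(\mathtt{label}\ \ell,\ x\leftarrow0)$$

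$$\begin{aligned}
A_{i+j}^w(X;Z,\ X';Z')&\Leftarrow A_i^w(X,X'),\ A_j^w(Z,Z')\\
A_{i+j}^w(X\lhd Z,\ X'\lhd Z')&\Leftarrow A_i^{\mathrm{in}}(X,X'),\ A_j^w(Z,Z')\\
A_{i+j}^w(X+_tZ,\ X'+_{t_i}Z')&\Leftarrow A_i^w(X,X'),\ A_j^w(Z,Z')\\
A_i^w(X^{(t)},\ X'^{\,(t_i)})&\Leftarrow A_i^{\mathrm{in}}(X,X')\\
S\big(X;\mathtt{return},\ x\leftarrow0;(X';(\mathtt{break}+_{x=0}1))^{(1)};\mathtt{return}\big)&\Leftarrow A_1^{\mathrm{out}}(X,X').
\end{aligned}$$

This grammar is linear. Its source instances include every well-nested program $e;\mathtt{return}$ that defines $\ell$, does not mention $x$, and has no unbound `goto`. All statements that concern other labels or variables are fragments. Here the synchronization graph is simple enough to inspect by hand.

**Proposition 6.1.** This transformation is correct.

*Proof.* Consider the target while $x=1$. By induction on derivations, an $A_0$-term runs silently from $\mathsf{in}$ to $\mathsf{acc}$ and keeps $x=1$. An $A_1$-term runs silently from $\mathsf{in}$ to the assignment that replaces the label. By induction on the distance to the root, control also reaches that assignment from the $\mathsf{acc}$ pin of any translated subterm, using the outer loop if necessary. Thus $x\leftarrow1$ silently leads to the position after the label, with $x=0$.

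While $x=0$, the target follows the same wires as the source, and both finish with `return`. Every reachable pair other than an initial one therefore consists of the $\mathsf{acc}$ pins of the same action, with $x=0$ in the target. No reachable pair has a clash, and Theorem 3.6 applies. ∎

Repeating the pass with a new flag for each label removes every `goto`. This is consistent with Theorem 5.3, because each repetition tracks one flag and treats the earlier flags as part of the fragments and conditions.

### 6.2 Further Passes

**Ghost variable elimination.** This pass deletes the assignments to a variable $x$ that is never tested, in a well-nested program that ends with `return` and has no unbound `goto`. It is the version for programs of rule EH9 in [24]. Its leaf rules are

$$A^w(p,p)\ \ (p\text{ open}),\qquad A^w(x\leftarrow i,\,1),\qquad A^{\mathrm{in}}(c,c).$$

The operator rules apply the same operator on both sides, with superscripts as above. The start rule is $S(X;\mathtt{return},X';\mathtt{return})\Leftarrow A^{\mathrm{out}}(X,X')$.

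The whole metatheorem is therefore a single input to Theorem 4.3. Without the final `return` it is false, and Corollary 4.4 computes the derivations for which it remains true.

**Short-circuit evaluation.** Let $L$ have three elements, named $\ell,k,m$ in any order. The nonterminal $J_{\ell k}(b,e)$ says that $e$ jumps to $\ell$ if $b$ holds, and to $k$ otherwise:

$$J_{\ell k}(t,\ \mathtt{goto}\ \ell+_t\mathtt{goto}\ k)\qquad\qquad J_{\ell k}(\lnot B,\ X)\Leftarrow J_{k\ell}(B,X)$$

$$J_{\ell k}\big(B\land B',\ \nu m.(X;\mathtt{label}\ m;X')\big)\Leftarrow J_{mk}(B,X),\ J_{\ell k}(B',X').$$

Disjunction is dual. The rule for a conditional binds $\ell$ and $k$ to its two branches. This covers conditions of every shape, whereas the worked example in [24] treats $(a\land b)\lor c$.

**Bounded copying.** Linearity permits a fixed number of copies, because a nonterminal can build several components in parallel. Let $D(X,X',X'')$ generate three identical label-free bodies. Then

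$$A\big(X^{(t)},\ (X'\lhd X''^{\,(t)})+_t1\big)\Leftarrow D(X,X',X'')$$

peels a loop at any position in a program. Recursive peeling of arbitrarily deep loop nests needs unboundedly many copies, and is outside the linear class.

## 7 Related Work

**Control-Flow Validation and Verification.** The closest work is that of Van Koevering et al. [24], from which we take the language, the equivalence and the motivating examples. Their calculus is complete for individual equivalences, and the procedures of Zhang et al. [26, 25] decide individual trace equivalences. Our procedure quantifies over the infinitely many pairs that a linear pass generates. Kozen and Patron [13] verify particular optimizations in KAT. Lerner et al. [15] and Kundu et al. [14] verify parameterized rewrites automatically. Their languages have interpreted data, and their methods are sound but incomplete.

**Transducers.** Our grammars adapt syntax-directed translations [1] and multiple context-free grammars [21]. Equivalence of MSO tree transducers [9] and type checking of pattern-based transformations [2] concern the syntax of the output, while we compare the behaviour of two generated programs.

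Private actions play the role of origin information, introduced by Bojańczyk [4]. Origins make equivalence decidable for top-down tree transducers [11], and PSPACE-complete for two-way word transducers [5]. In our setting, they arise because a pass must be correct for all instantiations. A further difference is that every action relabels the whole tree with new test values. Both lower bounds in Section 5 depend on this.

**Tree Automata.** Madhusudan [17] shows that the Boolean programs over fixed variables that satisfy a regular specification form a regular tree language. Here the specification is a second program, and both use unboundedly many actions, tests and labels. Given Theorem 3.6 and the two properties in Section 4.1, decidability alone could also be obtained from monadic second-order logic on trees [8]. The direct construction gives the optimal bound. Checking addressed configurations with a walking automaton is a standard lower-bound technique; see [20] for automata with pebbles.

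## 8 Conclusion and Future Work

For linear CF-GKAT transformations with finitely many tracked labels and variables, correctness on all programs is 2-EXPTIME-complete, with valuations counted in the input size. Their weakest side conditions are regular and computable. Validation up to a computable size establishes their correctness, although that size can be triply exponential. Unrestricted copying and private variables each make the problem undecidable.

Our results do not cover passes that rely on equalities between statements at unrelated nodes, since actions are private to a rule application. It also remains to find decidable classes that include recursive loop peeling. Finally, the passes of Section 6 are far more regular than those in the hardness proof, and it would be useful to know whether constructing only the reachable summaries is practical for them.

## References

1. A. V. Aho, J. D. Ullman. Translations on a context-free grammar. *Information and Control* 19, 1971.
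2. C. Aiswarya, S. Mhaskar, M. Praveen. Type-checking for pattern-based tree transformations. arXiv:2610.11337, 2026.
3. R. Bloem, J. Engelfriet. Monadic second order logic and node relations on graphs and trees. *Structures in Logic and Computer Science*, LNCS 1261, 1997.
4. M. Bojańczyk. Transducers with origin information. ICALP 2014.
5. S. Bose, A. Muscholl, V. Penelle, G. Puppis. Origin-equivalence of two-way word transducers is in PSPACE. FSTTCS 2018.
6. A. K. Chandra, D. Kozen, L. J. Stockmeyer. Alternation. *Journal of the ACM* 28, 1981.
7. H. Comon et al. *Tree Automata Techniques and Applications*. 2007.
8. B. Courcelle, J. Engelfriet. *Graph Structure and Monadic Second-Order Logic*. Cambridge University Press, 2012.
9. J. Engelfriet, S. Maneth. The equivalence problem for deterministic MSO tree transducers is decidable. FSTTCS 2005.
10. A. M. Erosa, L. J. Hendren. Taming control flow: a structured approach to eliminating goto statements. ICCL 1994.
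11. E. Filiot, S. Maneth, P.-A. Reynier, J.-M. Talbot. Decision problems of tree transducers with origin. *Information and Computation* 261, 2018.
12. D. Giammarresi, A. Restivo. Two-dimensional languages. *Handbook of Formal Languages*, vol. 3, 1997.
13. D. Kozen, M.-C. Patron. Certification of compiler optimizations using Kleene algebra with tests. Computational Logic 2000.
14. S. Kundu, Z. Tatlock, S. Lerner. Proving optimizations correct using parameterized program equivalence. PLDI 2009.
15. S. Lerner, T. Millstein, C. Chambers. Automatically proving the correctness of compiler optimizations. PLDI 2003.
16. X. Leroy. Formal verification of a realistic compiler. *Communications of the ACM* 52, 2009.
17. P. Madhusudan. Synthesizing reactive programs. CSL 2011.
18. A. Pnueli, M. Siegel, E. Singerman. Translation validation. TACAS 1998.
19. L. de Prophetis, S. Varricchio. Recognizability of rectangular pictures by Wang systems. *Journal of Automata, Languages and Combinatorics* 2, 1997.
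20. M. Samuelides, L. Segoufin. Complexity of pebble tree-walking automata. FCT 2007.
21. H. Seki, T. Matsumura, M. Fujii, T. Kasami. On multiple context-free grammars. *Theoretical Computer Science* 88, 1991.
22. J. C. Shepherdson. The reduction of two-way automata to one-way automata. *IBM Journal of Research and Development* 3, 1959.
23. S. Smolka, N. Foster, J. Hsu, T. Kappé, D. Kozen, A. Silva. Guarded Kleene algebra with tests: verification of uninterpreted programs in nearly linear time. POPL 2020.
24. S. Van Koevering, A. Silva, C. Zhang, T. Kappé. CF-GKAT: a complete calculus for non-local control flow. arXiv:2611.14201, 2026.
25. C. Zhang, Q. Fu, H. Ji, I. Santacruz Del Valle, A. Silva, M. Gaboardi. Outrunning big KATs: efficient decision procedures for variants of GKAT. arXiv:2601.09986, 2026.
26. C. Zhang, T. Kappé, D. E. Narváez, N. Naus. CF-GKAT: efficient validation of control-flow transformations. POPL 2025.

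## Appendix A: Proof of Lemma 3.4

In [24], $e_-$ denotes $e$ with its label statements replaced by $1$. The derivative $\partial(e_-,\pi)_\alpha$ is either a continuation, or an action together with a residual expression and a valuation. It is defined as follows.

- An action $p$ has residual $1$. Every other primitive statement outputs the continuation given by Figure 2.
- A conditional behaves as its selected branch.
- In $e;f$ and $e\lhd f$, an action of $e$ with residual $e'$ gives the residual $e';f$ or $e'\lhd f$, respectively.
- Sequencing proceeds to $f$ on $\mathsf{acc}$. The operator $\lhd$ proceeds to $f$ on $\mathsf{acc}$ and $\mathsf{cont}$, and turns $\mathsf{brk}$ into $\mathsf{acc}$. All other continuations propagate.
- The loop $e^{(b)}$ accepts if $b$ fails, and otherwise behaves as $e\lhd e^{(b)}$.

The output is $\bot$ if these rules give no finite derivation. For a whole program $P$, an output $(\mathsf{jmp}\,\ell,\pi')$ with $\ell$ defined is resolved by restarting from the extracted expression $\sigma(P)_\ell$ with valuation $\pi'$. Infinitely many restarts give $\bot$. Then $P\simeq P'$ means that the resolved states $(P_-,\pi)$ and $(P'_-,\pi)$ are bisimilar for all $\pi$.

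*Proof of Lemma 3.4.* Replacing a binder $\nu\ell$ by a new label only lengthens the silent route from a `goto` to its label. We may therefore assume that $P$ has no binders.

For an occurrence $a$ of an action or a label statement in $e$, define a residual $\sigma(e)_a$. Put $\sigma(a)_a=1$. When $a$ lies in $e$, put

$$\sigma(e;f)_a=\sigma(e)_a;f_-\qquad\sigma(e\lhd f)_a=\sigma(e)_a\lhd f_-\qquad\sigma(e^{(b)})_a=\sigma(e)_a\lhd(e^{(b)})_-.$$

In all other cases, take the residual in the operand that contains $a$. For $a=\mathtt{label}\ \ell$, this is the label extraction of [24].

Run the flow graph of $e$ under $\alpha$ until it acts, halts, or reaches an exit of $e$. Read an action $p$ at occurrence $a'$ with valuation $\pi'$ as $(p,(\sigma(e)_{a'},\pi'))$. Read an exit $(e.c,\pi')$ as $(c,\pi')$, and an infinite run as $\bot$. We claim that:

- the run from $(e.\mathsf{in},\pi)$ yields $\partial(e_-,\pi)_\alpha$;
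- the run from $(a.\mathsf{acc},\pi)$ yields $\partial(\sigma(e)_a,\pi)_\alpha$.

The proof is by induction on $e$. The wires of a Boolean expression compute its truth value, so primitive statements and conditionals are immediate. For $e;f$ and $e\lhd f$, the wires leaving $e$ treat each continuation as the derivative does. The clauses for $\sigma$ also append the same suffix to the residual of an action.

For a loop, apply the induction hypothesis to each pass through the body. The run returns to the loop's $\mathsf{in}$ pin exactly when the rule for $\lhd$ invokes the loop again, and with the same valuation. If this happens finitely often, the outputs agree by induction on the number of returns. Otherwise both outputs are $\bot$.

Finally, in the graph of $P$, a jump to a defined label leads silently to $a.\mathsf{acc}$, where $a$ is the label statement. By the claim, this corresponds to restarting from $\sigma(P)_\ell$. Infinitely many such jumps give $\bot$ on both sides. Relating $(P.\mathsf{in},\pi)$ to $(P_-,\pi)$, and each $(a.\mathsf{acc},\pi)$ to $(\sigma(P)_a,\pi)$, therefore gives a bisimulation between the flow graph and the resolved derivative semantics. ∎
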